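# The K² Price of Multiclass Costs for Black-Box Reductions and, under Noisy XOR Hardness, for Efficient Learners

Claude

*Autonomous unpublished manuscript*

## Abstract

With $K$ classes, a simple relabeling of the examples turns any classifier learner with excess error $\sqrt{d/n}$ into a cost-sensitive learner that needs $O(K^2)$ times as much data. Information theory requires no such loss. We show that computation can require it. Assuming that random noisy XOR equations are hard, we give classes, for infinitely many fixed $K$, on which classification is efficiently learnable at the optimal rate, while every polynomial-time cost-sensitive learner needs $\Omega(K^2)$ times as many examples. One fixed cost matrix, such as absolute error on ordered labels, suffices. One-way functions alone give a gap of $K^{1-\delta}$ for every $\delta>0$. With no complexity assumption, we prove that relabeling is an optimal black-box reduction, including its leading constant. This last result holds for general bounded costs and for several standard cost matrices, when the target error is small and the reduction has subexponential size.

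## 1 Introduction

In most applications with many classes, some confusions matter more than others. Ratings are ordered, products belong to categories, and a set of tags can be partly right. Learning algorithms and their guarantees, however, are usually developed for the error rate. It is natural to ask how much is lost in carrying them over to costs.

Zadrozny, Langford and Abe [17] showed how to make this conversion for two classes. They distinguished *transparent box* methods, which may alter the learner, from *black box* methods, which only call it, and they left the multiclass case open.

Three kinds of later work bear on that question.

- The first reduces multiclass costs to multiclass classification, by rescaling the classes [18] or by expanding each example into several labeled examples [1]. Expansion works for all costs in $[0,1]$. It can multiply the learner's excess error by $K-1$, and hence its sample size by about $K^2$.
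- The second reduces to binary problems [6, 7]. It includes lower bounds for tournaments and for reductions that treat partially labeled examples one at a time. These bounds concern regret ratios, and do not limit what a general algorithm can do with a sample.
- The third shows that efficient learners can need more data than inefficient ones [5, 9, 10], in one online problem by a factor polynomial in the number of labels [4]. It does not compare classification with cost-sensitive learning of the same class.

The factor $K^2$ looks avoidable. Minimizing empirical cost over a finite class $H$ gives excess cost $O(\sqrt{\ln|H|/n})$ for every $K$. One might therefore expect a better reduction, perhaps an iterative one, to remove it.

We show that in the worst case it cannot be removed.

1. **Transparent box.** Fix $K=2^k$ with $k\ge3$ odd. Under a standard assumption on noisy $k$-XOR, there are classes for which polynomial-time classification needs $\Theta(d/\varepsilon^2)$ examples and unrestricted cost-sensitive learning needs $O(d/\varepsilon^2)$. Polynomial-time cost-sensitive learning needs $\Theta(K^2d/\varepsilon^2)$, for every small, inverse-polynomial $\varepsilon$ (Theorem 2.3). The lower bound covers all efficient algorithms, whether or not they are reductions.
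2. **A weaker assumption.** If one-way functions exist, there are classes that can be classified efficiently to constant accuracy from $K^\delta$ examples, but need $\Omega(K)$ examples for efficient cost-sensitive learning (Theorem 2.4).
3. **Black box.** For costs under which all labels can tie, and for small target error, we prove an unconditional lower bound on adaptive reductions of subexponential size. For general, ordinal, Hamming and two-group costs it matches relabeling with leading constant one (Theorem 2.6).

To our knowledge, these are the first separations of this kind. The proof of the first result borrows the Fourier expansion used to refute constraint satisfaction problems [3], the max-norm relaxation [16], and the link between refutation and sample size [5, 9]. The second borrows from [10] the idea of placing an encoded key in the labels.

## 2 Translation and Its Limits

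### 2.1 The folk theorem with K classes

Let $X$ be a finite input space and $Y$ a set of $K$ labels. A cost-sensitive example is a pair $(x,c)$ drawn from a distribution $D$, where $c$ belongs to a known set $\mathcal C\subseteq[0,1]^K$. For a cost matrix, $\mathcal C$ contains one vector for each true label. The *excess cost* of a classifier $f$ relative to a class $H$ is

$$E_D[c(f(x))]-\min_{h\in H}E_D[c(h(x))].$$

**Definition 2.1.** *A learner $A$ has* excess error $\varepsilon(\cdot)$ *for $H$ if, for every distribution on $X\times Y$ and every $m$, its output on $m$ independent examples has expected error rate at most $\varepsilon(m)$ above that of the best member of $H$.*

Learners may be randomized and may output classifiers outside $H$. Put

$$Z(c)=\sum_{y}\Big(\max_z c(z)-c(y)\Big),\qquad Z=\sup_{c\in\mathcal C}Z(c)\le K-1,$$

and assume $Z>0$. The following statement is a randomized form of the expansion method of [1]. We include it as the benchmark for our lower bounds.

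**Theorem 2.1.** *(Translation) If $A$ has excess error $\varepsilon(\cdot)$ for $H$, then one call to $A$ on $n$ relabeled examples gives expected excess cost at most $Z\varepsilon(n)$.*

*Proof.* Replace $(x,c)$ by $(x,y)$, choosing $y$ with probability

$$\frac{\max_z c(z)-c(y)}{Z}+\frac1K\Big(1-\frac{Z(c)}Z\Big).$$

The new examples are independent and identically distributed. For any two classifiers, the difference of expected costs is $Z$ times the difference of error rates on the new distribution. □

### 2.2 Transparent Box: Limits on all efficient learners

In this section the cost-sensitive learner receives a full description of $H$, and may also know the distribution of $x$. We require only that training and prediction take polynomial time. Two distributions are *indistinguishable* if every family of polynomial-size circuits tells them apart with advantage tending to zero.

#### 2.2.1 Opposite costs

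Let $K$ be even. Call $c^+,c^-\in[0,1]^K$ *opposite* if $c^+(y)+c^-(y)$ does not depend on $y$. We can then write

$$c^\sigma(y)=\bar c^{\,\sigma}-\sigma u(y),\qquad \sigma=\pm1,$$

where $\sum_y u(y)=0$ and $|u(y)|\le1$. Let $Y^+$ consist of $K/2$ labels with the largest values of $u$, and let $Y^-$ be the rest. The *contrast* $\gamma$ is the average of $u$ on $Y^+$. The average on $Y^-$ is then $-\gamma$.

There are two main examples.

- Under *two-group cost*, the labels form two equal groups, and predicting in the wrong group costs one. Here $\gamma=1/2$.
- Under *ordinal cost* $|y-y'|/(K-1)$, the two extreme true labels give opposite vectors with $\gamma\ge1/4$.

**Lemma 2.2.** *(Hidden Signs) For each value of a size parameter, draw a class $H$, a member $h\in H$ and a string $b\in\{\pm1\}^J$, where $J$ is polynomially bounded and $[J]\subseteq X$. Suppose that $\gamma$ is bounded away from zero, and that*

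*(i) $(H,b)$ is indistinguishable from $H$ paired with an independent uniform string;*

*(ii) $E[b_j\,u(h(j))]\ge\gamma/2$ for all $j$.*

*Fix a polynomial-time learner and a polynomially bounded sample size $n$. For all large values of the parameter, there are a class $H$ and a distribution with $x$ uniform on $[J]$ and costs in $\{c^+,c^-\}$ on which the expected excess cost is at least*

$$\frac{\gamma^2}{20}\min\{1,\sqrt{J/n}\}.$$

*Proof.* Let $\rho=(\gamma/4)\min\{1,\sqrt{J/n}\}$. Define $D_b$ by drawing $j$ uniformly, drawing a sign $\sigma$ with mean $\rho b_j$, and returning $(j,c^\sigma)$. Up to a term independent of $f$, the expected cost of $f$ is $-\rho\,\mathrm{sc}(f)$, where

$$\mathrm{sc}(f)=\frac1J\sum_j b_j\,u(f(j))\in[-1,1].$$

Suppose first that $b$ is uniform and independent of $H$. If $j$ occurs $N_j$ times, the two possible laws of its observed signs have Hellinger affinity $(1-\rho^2)^{N_j/2}$. Their total variation distance is therefore at most

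$$\sqrt{1-(1-\rho^2)^{N_j}}\le\rho\sqrt{N_j}.$$

It follows that $E\big|E[b_j\mid\text{sample}]\big|\le\rho\sqrt{n/J}\le\gamma/4$. The learner's output thus has expected score at most $\gamma/4$.

Given $(H,b)$, a polynomial-size circuit can simulate the sample, run the learner, and accept with probability $(1+\mathrm{sc}(f))/2$, up to negligible rounding. By (i), the expected score under the actual law of $(H,b)$ is at most $\gamma/4+o(1)\le0.3\gamma$. By (ii), $h$ has expected score at least $\gamma/2$.

The excess cost, averaged over $(H,b)$, is therefore at least $\rho\gamma/5$. Some choice of $(H,b)$ attains at least this average. □

#### 2.2.2 The full factor K²

Fix an odd $k\ge3$. Draw secret tables $a_1,\dots,a_k\in\{\pm1\}^v$ and public tuples $e_1,\dots,e_J\in[v]^k$, all uniformly. Let $b_j$ be $\prod_{t=1}^k a_t(e_{j,t})$, flipped independently with probability $1/4$.

**Assumption (noisy $k$-XOR).** *If $J=O(v^{(k-1)/2})$, then as $v\to\infty$ the pair $(e,b)$ is indistinguishable from $e$ paired with a uniform string.*

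This is a weak form of the usual conjecture on sparse noisy parities [2, 11]. Known polynomial-time algorithms need about $v^{k/2}$ equations [3], a factor $\sqrt v$ more than we use, and sum-of-squares lower bounds support that threshold [14]. The version with $k$ separate tables follows from the version with one table of $kv$ variables, by keeping a constant fraction of the equations.

**Theorem 2.3.** *(Quadratic Separation) Fix $K=2^k$ with $k\ge3$ odd, and opposite costs with contrast $\gamma>0$. For $v\ge k$, let $d=v^{(k-1)/2}$. There are explicit classes $H_e$, with descriptions $e$ of size polynomial in $v$, such that:*

*(a) One polynomial-time learner has excess error $10\sqrt{d/m}$ for every $H_e$. For $m\ge d$ this is optimal up to an absolute constant.*

*(b) For all costs in $[0,1]^K$, empirical cost minimization over $H_e$ has expected excess cost at most $2\sqrt{d/n}$.*

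*(c) Assume noisy $k$-XOR. For every polynomial-time cost-sensitive learner, every polynomially bounded $n$ and all large $v$, there are an $e$ and a distribution with costs in $\{c^+,c^-\}$ on which the expected excess cost is at least*

$$\frac{\gamma^2}{20}\min\{1,K\sqrt{d/n}\}.$$

By (a) and Theorem 2.1, excess cost $10K\sqrt{d/n}$ is achievable in polynomial time. Thus (c) is tight up to an absolute constant for two-group and ordinal costs.

The idea is to make exactly one of the $K$ Fourier characters of the label hard to learn. The error rate gives that character weight $1/K$, whereas the costs give it weight $\gamma$.

*Proof.* Identify $Y$ with $\{\pm1\}^k$ so that $Y^+=\{y:\prod_t y_t=1\}$. Let $J=K^2d$ and $e=(e_1,\dots,e_J)$. The input space consists of $[J]$ and $d$ additional *free* points. A member of $H_e$ is specified by tables $a_1,\dots,a_k$, through

$$h(j)=\big(a_1(e_{j,1}),\dots,a_k(e_{j,k})\big),$$

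and by an arbitrary choice between two fixed labels at each free point.

*Part (b).* We have $|H_e|\le2^{kv+d}\le2^{4d}$. Empirical cost minimization has expected excess cost at most $\sqrt{\ln|H_e|/(2n)}$, which gives the claim.

*Part (c).* Draw $a,e,b$ as in the assumption, and let $h$ use the tables $a$. Each $h(j)$ is uniform on $Y$. The sign $b_j$ indicates the half containing $h(j)$, and is wrong with probability $1/4$. Hence $E[b_ju(h(j))]=\gamma/2$, and Lemma 2.2 applies.

*Part (a).* We minimize empirical error over a convex set $\mathcal F$ of randomized classifiers. Write $f_x(y)$ for the probability of predicting $y$ at $x$. For $U\subseteq[k]$, put $\chi_U(y)=\prod_{t\in U}y_t$ and $\hat f_j(U)=\sum_yf_j(y)\chi_U(y)$. Then

$$f_j(y)=\frac1K\sum_U\hat f_j(U)\chi_U(y).\tag{1}$$

Split each nonempty proper subset $U$ into parts $U',U''$ of size at most $(k-1)/2$, one of which may be empty. The set $\mathcal F$ is defined by two conditions.

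- For each such $U$ there are unit vectors $p^U_r$, $r\in[v]^{U'}$, and $q^U_{r'}$, $r'\in[v]^{U''}$, such that for all $j\in[J]$,
$$\hat f_j(U)=\big\langle p^U_{e_j|U'},\,q^U_{e_j|U''}\big\rangle .$$
- At each free point, $f$ is supported on the two fixed labels.

Taking the vectors to be products of table entries shows that $H_e\subseteq\mathcal F$.

The set $\mathcal F$ is described by a semidefinite program of polynomial size. Its variables are the off-diagonal Gram entries, the numbers $\hat f_j([k])$, and one probability per free point. The feasible region is bounded. It contains a ball of inverse-polynomial radius about the point with identity Gram matrices, $\hat f_j([k])=0$ and free probabilities $1/2$.

We can therefore find, in polynomial time, a member of $\mathcal F$ whose empirical error is within $1/m$ of the minimum. Drawing one label from each $f_x$ gives an ordinary classifier with the same expected error.

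Fix a sample $(x_i,y_i)_{i\le m}$ and let $\sigma_i$ be independent uniform signs. We bound

$$\mathcal R=E_\sigma\sup_{f\in\mathcal F}\sum_i\sigma_if_{x_i}(y_i)$$

by taking a separate supremum for each term of (1) and for the free points.

- The empty set contributes zero.
- For a nonempty proper $U$, the sum $\sum_{i:x_i\in[J]}\sigma_i\chi_U(y_i)\hat f_{x_i}(U)$ is a bilinear form in two families of at most $d$ unit vectors each. By Grothendieck's inequality, its maximum is at most $1.79$ times its maximum over scalar signs. There are at most $2^{2d}$ choices of signs. Massart's finite-class bound [15] then gives an expected maximum of at most $1.79\sqrt{4dm\ln2}\le3\sqrt{dm}$.
- For $U=[k]$ we use only $|\hat f_j(U)|\le1$. If $j$ occurs $m_j$ times, the expected maximum is at most $\sum_j\sqrt{m_j}\le\sqrt{Jm}=K\sqrt{dm}$.
- In the same way, the free points contribute at most $\frac12\sqrt{dm}$.

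Including the factor $1/K$ in (1), we obtain

$$\mathcal R\le\frac{3(K-2)+K}{K}\sqrt{dm}+\frac12\sqrt{dm}\le4.5\sqrt{dm}.$$

By symmetrization, the expected excess error is at most $9\sqrt{d/m}+1/m\le10\sqrt{d/m}$. Optimality follows from the standard agnostic lower bound for $d$ shattered points [15], applied to the free points. □

#### 2.2.3 A nearly linear factor from one-way functions

Theorem 2.3 fixes $K$ and lets the class grow. We now treat classes whose dimension is much smaller than $K$, under a weaker assumption. We use two published results.

- If one-way functions exist, then for every polynomially bounded $q>\ell$ there is an efficient generator $G:\{0,1\}^\ell\to\{\pm1\}^q$ whose output is indistinguishable from uniform [13]. Security here is against polynomial-size circuits.
- Given nonnegative integer weights $w(x,z)$ on $\mathbb F_q^2$, one can list all polynomials $p$ of degree at most $\ell$ with $\sum_xw(x,p(x))>\sqrt{\ell\sum_{x,z}w(x,z)^2}$. The time is polynomial in $q$ and the total weight [12].

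**Theorem 2.4.** *(Separation from One-Way Functions) Assume that one-way functions exist. Let $q>\ell$ be a power of two, polynomially bounded in $\ell$, and let $K=2q$. There are explicit classes $H_\ell$ with $\ln|H_\ell|\le(\ell+1)\ln K$ such that:*

*(a) A polynomial-time learner has excess error $O(\sqrt{\ell\ln m/m})$ for $m\ge2$.*

*(b) Under two-group or ordinal cost, for every polynomial-time learner, every polynomially bounded $n$ and all large $\ell$, some distribution forces expected excess cost $\Omega(\min\{1,\sqrt{K/n}\})$.*

Take $q$ to be a sufficiently high power of $\ell$. At any small constant accuracy, $K^\delta$ examples then suffice for efficient classification and for inefficient cost minimization. Efficient cost minimization needs $\Omega(K)$.

*Proof.* Let $X=\mathbb F_q$, and identify $Y^\sigma$ with $\{\sigma\}\times\mathbb F_q$. For a polynomial $p$ of degree at most $\ell$, form $\mathrm{key}(p)$ from the first bit of each nonconstant coefficient. The class consists of the classifiers

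$$h_p(x)=\big(G(\mathrm{key}(p))_x,\ p(x)\big).$$

For (b), draw $p$ uniformly and put $b=G(\mathrm{key}(p))$. The constant coefficient makes $p(x)$ uniform and independent of $b$. Hence $E[b_xu(h_p(x))]=\gamma$, and Lemma 2.2 applies with $J=q$.

For (a), suppose that we have $2m$ examples, with $m\ge2$. Let $N(x,y)$ be the counts in the first half. Form a list containing

- the plurality classifier $B(x)\in\arg\max_yN(x,y)$;
- every $h_p$ returned by the decoder for the weights $w(x,z)=\big\lceil\sqrt{N(x,(+,z))+N(x,(-,z))}\,\big\rceil$.

Output the member of the list with the fewest errors on the second half. The list has polynomial size, so this selection adds $O(\sqrt{\ln(m\ell)/m})$ to the expected error.

Let $h_p$ be the best member of the class. Put $\theta(x,y)=EN(x,y)$ and $\theta_x=\theta(x,h_p(x))$, and define

$$\Gamma=\sum_x\min\{\theta_x,\sqrt{\theta_x}\},\qquad W=\sum_x\sqrt{N(x,h_p(x))}.$$

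We show that plurality succeeds when $\Gamma$ is small, and that decoding succeeds when it is large.

Let $r=2\sqrt{\log_2m}$. With probability at least $1-1/m$, every cell satisfies $|\sqrt N-\sqrt\theta|\le r$. Indeed, at most $m$ cells have $\theta\ge1$, and each fails with probability at most $2e^{-r^2}$ by the Chernoff bound. A cell with $\theta<1$ fails only if $N>r^2$, which has probability at most $2\theta\,2^{-r^2}$.

On this event, $\sqrt{\theta(x,B(x))}\ge\sqrt{\theta_x}-2r$ for all $x$. Hence

$$\theta_x-\theta(x,B(x))\le\min\{\theta_x,\,4r\sqrt{\theta_x}\},$$

and $B$ has excess error at most $4r\Gamma/m$. This suffices if $\Gamma\le6\sqrt{\ell m}$.

Suppose instead that $\Gamma>6\sqrt{\ell m}$. Since $\sum w^2\le4m$, the list contains $h_p$ whenever $W>2\sqrt{\ell m}$. For a binomial count $N$ with mean $\theta$, Hölder's inequality gives

$$E\sqrt N\ge\frac{(EN)^{3/2}}{(EN^2)^{1/2}}\ge\frac{\theta}{\sqrt{1+\theta}}.$$

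Thus $EW\ge\Gamma/\sqrt2$, and so $EW-2\sqrt{\ell m}\ge\Gamma/3$.

Replacing one example changes $W$ by at most one, so $E|W-EW|\le\sqrt m$ by the Efron–Stein inequality [8]. The list therefore misses $h_p$ with probability at most $3\sqrt m/\Gamma$. Its best member has expected excess error at most

$$\frac1m+\frac{3\sqrt m}{\Gamma}\cdot\frac{4r\Gamma}{m}=\frac1m+\frac{12r}{\sqrt m}.\qquad□$$

### 2.3 Black Box: Relabeling is optimal

We now drop all complexity assumptions and determine the leading constant.

**Definition 2.2.** *An $(n,Q)$-reduction receives $n$ independent cost-sensitive examples and a test input, and predicts a label. It may call a learner $A$ on any labeled samples it chooses, containing at most $Q$ examples in total. It sees each returned classifier in full. It has no other access to $H$ or to the distribution.*

The calls may be adaptive, may depend on the test input, and may contain duplicated, relabeled or invented examples. Computation between calls is unlimited. Resampling, ensemble and boosting methods all fit this definition.

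Call a distribution $\mu$ on cost vectors *balanced* if $E_\mu[c(y)]$ is the same for every label $y$. Write $\bar Z=E_\mu Z(c)$.

#### 2.3.1 What memorization achieves

The obvious way to extract more from a learner is to repeat examples. The experiments in [17] show that a learner may respond by memorizing them. The next lemma makes this response quantitative: at a single input, plurality competes with a slightly informed random guess.

**Lemma 2.5.** *(Plurality) Let $N_y$, $y\in Y$, be independent Poisson counts with means $\theta_y$ summing to $t$. Let $B$ be a label of largest count, with ties broken uniformly. For a label $y_0$, $0\le\beta\le1/(2K)$ and $0<\eta\le1$, put*

$$\nu(y)=\frac{1+\beta}K-\beta I(y=y_0),\qquad F(N)=\frac1\eta\ln\sum_y\nu(y)e^{\eta N_y}.$$

*Then $E(\max_y\theta_y-\theta_B)^2\le2t$. Moreover, for a constant $C$ depending only on $K$,*

$$EF(N)-E\theta_B\le C\eta t+\min\Big\{\frac{\beta t}K,\ C\beta^2\sqrt{\max(t,1)}\Big\}.$$

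*Proof.* Since $B$ has the largest count, $\max_y\theta_y-\theta_B\le\sqrt2\,\|N-\theta\|_2$. This gives the first claim.

Jensen's inequality and $e^\eta-1\le\eta+\eta^2$ give $EF(N)\le F(\theta)+\eta t$. Assume $t>0$, and let $R=\max_y\theta_y-\min_y\theta_y$.

*Case $R\ge6K\sqrt t$.* Every $\nu(y)$ is at least $1/(2K)$, so

$$F(\theta)\le\max_y\theta_y-\frac{1-e^{-\eta R}}{2K\eta}\le\max_y\theta_y-\frac{\min(R,1/\eta)}{4K}.$$

Also $E\theta_B\ge\max_y\theta_y-\sqrt{2t}$. We have both $\sqrt{2t}\le R/(4K)$ and $\sqrt{2t}\le1/(4K\eta)+2K\eta t$. Hence $F(\theta)-E\theta_B\le2K\eta t$.

*Case $R<6K\sqrt t$.* By Hoeffding's lemma,

$$F(\theta)\le\sum_y\nu(y)\theta_y+\frac{\eta R^2}8\le\frac tK+\beta\min\Big\{\frac tK,R\Big\}+5K^2\eta t.$$

It is enough to prove, for some $\kappa>0$ depending only on $K$, that

$$E\theta_B-\frac tK\ge\frac{\kappa R^2}{\sqrt{\max(t,1)}}.\tag{2}$$

The lemma then follows from $\beta R-\kappa R^2/T\le\beta^2T/(4\kappa)$, applied with $T=\sqrt{\max(t,1)}$.

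Let $\pi_y=P(B=y)$. If $\theta_y\ge\theta_z$ and $\theta_y>0$, exchanging the two counts shows that

$$\pi_y-\pi_z=E\Big[I(B=y)\Big(1-(\theta_z/\theta_y)^{N_y-N_z}\Big)\Big]\ge0,\tag{3}$$

with $0^0=1$. So $\pi$ is ordered like $\theta$.

Now let $y$ and $z$ have the largest and smallest means. Then $\pi_y\ge1/K$, and

$$E\theta_B-\frac tK=\frac1K\sum_{\{i,j\}}(\theta_i-\theta_j)(\pi_i-\pi_j)\ge\frac RK(\pi_y-\pi_z).$$

The event that $N_y=1$ and all other counts vanish contributes $Re^{-t}$ to (3). This proves (2) for $t\le16K^3$.

For larger $t$, let $w=\sqrt t/(4K^{3/2})\ge1$. Every point probability of $N_y$ is at most $1/\sqrt{\theta_y}\le\sqrt{K/t}$. Therefore

$$P(0\le N_y-N_z<w)\le2w\sqrt{K/t}=\frac1{2K}.$$

Equation (3) now gives $\pi_y-\pi_z\ge(1-e^{-Rw/t})/(2K)$. Since $Rw/t\le2$, this is at least $R/\sqrt t$ times a positive constant depending on $K$, which proves (2). □

#### 2.3.2 A converse to the translation theorem

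**Theorem 2.6.** *(Optimality of Relabeling) Let $\mu$ be balanced and finitely supported in $[0,1]^K$, with $\bar Z>0$, and let $0<\xi<1/7$. There is a constant $C_0=C_0(K,\mu,\xi)$ with the following property.*

*Let $n,Q\ge2$. Let $\varepsilon(m)$ be nonincreasing, with $\sqrt m\,\varepsilon(m)$ nondecreasing, and suppose that*

$$\varepsilon(1)\ge C_0\sqrt{\ln(Qn)},\qquad\varepsilon(n)\le1/C_0.$$

*Then there is a finite input space on which, for every $(n,Q)$-reduction, some class $H$, some learner with excess error $\varepsilon(\cdot)$ for $H$, and some distribution with costs in the support of $\mu$ force expected excess cost at least*

$$(1-7\xi)\,\bar Z\,\varepsilon(n).$$

For $\varepsilon(m)=\sqrt{d/m}$, the conditions say that $n\ge C_0^2d$ and $Qn\le e^{d/C_0^2}$.

*Proof.* Put

$$L=\ln(Qn),\qquad M=Qn^2,\qquad\alpha=(1-6\xi)\varepsilon(n),\qquad\beta=K\alpha.$$

The hypotheses give $\varepsilon(m)\ge C_0\sqrt{L/m}$ and $n\ge C_0^4$. Below, $C$ denotes constants depending only on $K$ and $\xi$, and $C_0$ is taken sufficiently large. In particular, $\beta\le1/(2K)$.

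*The problem.* Let $X=[M]^2$, and *mark* one uniformly random point in each row. Give each marked point an independent cost vector $c_x\sim\mu$. The distribution $D$ returns $(x,c_x)$ for a uniformly random marked $x$.

For marked $x$, let $\nu_x$ be the distribution in Lemma 2.5, with $y_0$ a most costly label of $c_x$. For unmarked $x$, let $\nu_x$ be uniform, which is the case $\beta=0$. Draw the labels $h(x)\sim\nu_x$ independently, and let $H=\{h\}$.

*The learner.* On a sample of size $m$, put $s=(1-\xi)m$ and $\eta=\sqrt{L/m}$. The learner draws $m'$ from the Poisson distribution with mean $s$ and keeps the first $\min(m',m)$ examples.

Let $N_x$ be their vector of label counts at $x$, and let $B$ be the plurality classifier with independent uniform tie-breaking. Let $F_x$ be the function in Lemma 2.5 for $\nu_x$. Let $V$ count the distinct marked points among the kept examples, and put

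$$\tau=\sum_x\big[N_x(h(x))-F_x(N_x)\big].$$

If $m\ge L$ and either $V>n+1$ or $\tau>L/\eta$, the learner *reveals* $h$ by returning it. Otherwise it returns $B$.

*The learner has excess error $\varepsilon(\cdot)$.* Fix the marks, the costs, $h$, and any distribution on $X\times Y$. We may assume $m\ge L$, since otherwise $\varepsilon(m)\ge1$. By Chebyshev's inequality, $P(m'>m)\le1/(\xi^2m)$. At an additive expense of $C/m$, we may therefore treat the counts as independent Poisson variables. Let $\theta_x(y)$ be their means and $t_x=\sum_y\theta_x(y)$, so that $\sum_xt_x=s$.

The accuracy of $B$ is $s^{-1}\sum_x\theta_x(B(x))$. Its variance is at most $2/s$, by independence and the first claim of Lemma 2.5. Let $g$ be the accuracy of $h$ minus the expected accuracy of $B$, and let $p$ be the probability of not revealing. The expected excess error is at most $pg+\sqrt{2/s}$.

Summing Lemma 2.5 over $x$ gives

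$$sg\le E\tau+C\eta s+\Lambda,\qquad\Lambda=\sum_{x\text{ marked}}\min\big\{\alpha t_x,\ C\beta^2\sqrt{\max(t_x,1)}\big\}.$$

One additional example changes $\tau$ by at most one. The Poincaré inequality for Poisson variables [8] thus gives $\operatorname{Var}\tau\le s$. Since $\tau\le L/\eta$ when the learner does not reveal,

$$p\,(E\tau-L/\eta)\le E|\tau-E\tau|\le\sqrt s.$$

The expected excess error is therefore at most

$$C\sqrt{L/m}+p\Lambda/s.\tag{4}$$

Clearly $\Lambda\le\alpha s$. For a second bound, write $\bar V=EV=\sum_{x\text{ marked}}(1-e^{-t_x})$. If $t\le\xi$, then $t\le(1+\xi)(1-e^{-t})$. If $t>\xi$, then $\max(t,1)\le Ct(1-e^{-t})$. By the Cauchy–Schwarz inequality,

$$\Lambda\le(1+\xi)\alpha\bar V+C\beta^2\sqrt{\bar Vs}.$$

We claim that $p\bar V\le(1+\xi)n$. This is immediate if $\bar V\le(1+\xi)n$. Otherwise, $\operatorname{Var}V\le\bar V$ and Chebyshev's inequality give

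$$p\bar V\le\frac{\bar V^2}{(\bar V-n-1)^2}\le\frac4{\xi^2}\le n.$$

It follows also that $p\sqrt{\bar V}\le\sqrt{2n}$.

Use the first bound on $\Lambda$ when $s\le n$ and the second when $s>n$. Since $\beta^2=K^2\alpha^2$ and $\alpha\le1/C_0$, we obtain

$$\frac{p\Lambda}s\le(1+\xi)^3\alpha\min\{1,\sqrt{n/s}\}\le(1-\xi)\,\varepsilon(n)\min\{1,\sqrt{n/m}\}\le(1-\xi)\,\varepsilon(m).$$

The middle step uses $(1+\xi)^3(1-\xi)^{-1/2}(1-6\xi)\le e^{-2\xi}\le1-\xi$. The last step uses the two monotonicity conditions. The first term of (4) is at most $\xi\varepsilon(m)$, so the guarantee holds.

*The reduction almost never causes a reveal.* Consider an ideal run in which every call is answered with $B$. The real run, using the same coins, agrees with it until some call meets a condition for revealing. In the ideal run, the calls depend only on the training sample, the test input and the coins.

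A call with $V>n+1$ must contain a marked point from a row that the reduction has not been shown. Each guess succeeds with probability $1/M$, so this happens with probability at most $Q/M$.

Next condition on the marks, the costs and the whole ideal run. The labels $h(x)$ remain independent with laws $\nu_x$. Hence $Ee^{\eta\tau}=1$ for each call, and $P(\tau>L/\eta)\le e^{-L}$. The two runs thus differ with probability at most $Q/M+Qe^{-L}\le2/n$.

*The excess cost.* Let $\bar c$ be the common value of $E_\mu[c(y)]$. Except with probability $n/M\le1/n$, the test input is absent from the training sample. Its cost vector is then independent of the ideal prediction, which therefore has expected cost $\bar c$. The real prediction has expected cost at least $\bar c-3/n$.

On the other hand, $h$ has expected cost

$$(1+\beta)\bar c-\beta\,E_\mu\max_yc(y)=\bar c-\alpha\bar Z.$$

The average excess cost is at least $\alpha\bar Z-3/n\ge(1-7\xi)\bar Z\varepsilon(n)$. Some fixed choice of marks, costs and $h$ attains at least this average. □

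## 3 Evaluation on standard costs

Table 1 evaluates the bounds for common cost families. In every row, the indicated $\mu$ is balanced and has $\bar Z=Z$. In the range of Theorem 2.6, the best factor by which a black-box reduction converts excess error into excess cost is therefore $Z$, up to an arbitrarily small relative error.

The last column is the coefficient of $\sqrt{d/n}$ in Theorem 2.3(c). It assumes noisy $k$-XOR, $K=2^k$ with $k\ge3$ odd, and $n\ge K^2d$.

| Costs | Balanced $\mu$ | $Z$ | Lower bound for all efficient learners |
|---|---|---|---|
| Zero-one | uniform true label | $1$ | — |
| Two-group | uniform group | $K/2$ | $K/80$ |
| Ordinal | uniform extreme label | $K/2$ | $K/320$ |
| Normalized Hamming on $k$ bits | uniform true label | $K/2$ | $K/(160k)$ |
| All of $[0,1]^K$ | cost one on a single uniform label | $K-1$ | $K/80$ |

**Table 1. The price of costs, measured in excess cost. At the rate $\sqrt{d/n}$, the price in examples is its square.**

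For ordinal cost with labels $0,\dots,K-1$, a true label $j\le(K-1)/2$ has $Z(c)=K/2-j(j+1)/(K-1)$. The extreme labels thus attain the maximum. For Hamming cost, two complementary words give opposite vectors, and Khintchine's inequality gives $\gamma^2\ge1/(8k)$.

## 4 Discussion

Multiclass cost-sensitive learning reduces to classification, but the reduction can multiply the sample size by order $K^2$. Our results show that this loss is unavoidable in the worst case. This holds unconditionally for black-box reductions of subexponential size at small target error, and under noisy XOR hardness for every efficient method.

The loss comes from the difference between learning and optimizing. An exact error minimizer over $H$ can be made to minimize empirical cost, by repeating each pair $(x,y)$ in proportion to $\max_zc(z)-c(y)$. A learner that is only required to generalize may memorize those repetitions instead. For the classes of Theorem 2.3, under its assumption, no efficient modification of the learner can repair this.

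Several questions remain open. We obtain the full factor $K^2$ for efficient learners only for fixed $K$ and growing dimension, and from one-way functions we obtain only $K^{1-\delta}$. Theorem 2.6 is exact when some balanced distribution is supported on vectors that maximize $Z(c)$. We do not know the exact factor for other matrices, such as squared error on ordered labels.
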